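# The effect of the outcome distribution on end-cut splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted splitting rules, which include CART variance splitting and Gini index splitting, tend to split a noisy variable near its edges. The theorems of Breiman et al. (1984) and Ishwaran (2015) establish this end-cut preference (ECP) when the outcome has at least two finite moments. We remove all moment assumptions and give a necessary and sufficient condition. The condition follows from matching upper and lower bounds for the probability that end-cut splitting fails. The constants in these bounds do not depend on the outcome distribution, the node size or the number of randomly selected split-points. For a fixed distribution, the condition is an explicit test on the truncated second moment. It holds whenever $Y^2/\log\log|Y|$ is integrable at infinity, and the iterated logarithm cannot be improved. It fails whenever a moment of order less than two is infinite. For classification, ECP holds exactly when the number of split-points and the expected number of cases outside the most probable class both diverge. We also determine how many random split-points are needed to retain ECP under a given moment condition.

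**Keywords** CART · End-cut preference · Heavy tails · Law of the iterated logarithm · Splitting rule · Truncated variance

## 1 Introduction

A random forest (RF) (Breiman 2001) averages deep trees grown by the Classification and Regression Tree (CART) method (Breiman et al. 1984). Each node is divided at the candidate split-point giving the largest decrease in impurity, with the daughter impurities weighted by their sample sizes. The candidates may be all available split-points or, to save computation, a random selection of them (Geurts et al. 2006; Ishwaran et al. 2008).

When the variable being split carries no signal, such rules tend to cut off a small part of the node. This is the *end-cut preference* (ECP) property (Morgan and Messenger 1973). Breiman et al. (1984, Theorem 11.1) proved it for i.i.d. outcomes with finite variance. Ishwaran (2015) argued that it benefits RF, since an end cut leaves most of the sample available for later splits. He extended the theorem to the multiclass Gini index (his Theorem 9), and to a randomized rule for independent outcomes with a bounded moment of order $q>2$ (his Theorem 10).

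Later work has examined how extreme the cuts are. Assuming $\mathbb E[Y^2\log\log(|Y|+1)]<\infty$, Cattaneo et al. (2022) showed that in a node of size $N$, the split index lies between $N^a$ and $N^b$ with probability bounded away from zero, for any $0<a<b<1$. Cattaneo et al. (2026) treated several variables and causal trees under subexponential errors. Xu et al. (2026) allowed a weak signal, and Su (2025) considered survival trees.

The decrease in impurity is also the square of a standardized CUSUM statistic from change-point analysis (Csörgő and Horváth 1997). In that literature, Ferger (2001) studied maximizers of weighted statistics under the null hypothesis. Csörgő and Hu (2014) considered a self-normalized maximum for a subclass of the domain of attraction of the normal law, and Aue et al. (2008) considered CUSUM processes with stable limits. To our knowledge, the class of outcome distributions for which ECP holds has not been identified. We identify it in the following setting, which underlies the theorem of Breiman et al.

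**Definition 1** A continuously distributed variable $X$ is *noisy in a node* if the pairs $(X_i,Y_i)$ in the node are i.i.d. and $X_i$ is independent of $Y_i$.

Our main result (Theorem 2) bounds the probability that end-cut splitting fails, from above and below, by tail probabilities of a single symmetric sum. No moments are assumed. It follows that ECP holds if and only if one deterministic index tends to zero (Theorem 3), even if the outcome distribution changes with $N$. For a fixed distribution the criterion takes a simple form (Theorem 4). Section 3 evaluates the index for Gini splitting (Theorem 5). Section 4 gives optimal moment conditions for deterministic and randomized splitting (Theorem 6), and strengthens Ishwaran's result for outcomes that are not identically distributed (Theorem 7).

Several ingredients come from the theory of sums with infinite variance. Scales defined by truncated second moments are classical (Feller 1971; Pruitt 1981), and their products with an iterated logarithm appear in Klass (1976) and Einmahl and Li (2005). The closest analog of our edge estimates is the test of Bertoin et al. (2008) for a Lévy process to cross a square-root boundary at small times. Our two-sided bounds have constants inside and outside the tail probability, as in Hitczenko and Montgomery-Smith (2001).

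### 1.1 A simple illustration

Two effects compete when a noisy variable is split. Between daughter sizes $N/r$ and $N$ there are about $\log r$ nearly independent scales. Maximizing over them multiplies the decrease in impurity by about $\log\log r$, which favors the edges. However, a small daughter rarely contains an extreme outcome, so its effective variance may be much smaller than that of the parent. This favors the center.

Suppose the outcome has a Student $t$ distribution with $\nu$ degrees of freedom. For $\nu>2$ the effective variance converges and the first effect prevails. This is the classical case. For $\nu=2$ the effective variance of $m$ outcomes grows like $\log m$, which is slow enough for ECP to survive. For $\nu<2$ it grows like a power of $m$, and any fixed central interval receives the split with probability bounded away from zero. Example 1 derives these statements from the general result.

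## 2 Regression forests

Consider a node with $N$ cases and a variable $X$ that is noisy in it. Let $Z_1,\dots,Z_N$ be the outcomes listed in increasing order of $X$. They are i.i.d. copies of a variable $Z$. We allow $Z\in\mathbb R^d$, with Euclidean norm $|\cdot|$, so that the results also apply to classification. Ordinary regression has $d=1$.

### 2.1 Weighted splitting and the ECP property

Let $S_m=Z_1+\dots+Z_m$. The weighted splitting rule maximizes

$$
\xi_{N,m}=\frac{|S_m|^2}{m}+\frac{|S_N-S_m|^2}{N-m},\qquad 1\le m\le N-1. \tag{1}
$$

Equivalently, it maximizes the *gain*

$$
G_m=\xi_{N,m}-\frac{|S_N|^2}{N}=\frac{N|B_m|^2}{m(N-m)},\qquad B_m=S_m-\frac mN S_N. \tag{2}
$$

The gain is $N$ times the decrease in impurity. It is unchanged by a shift of the outcomes, so no centering is needed.

The maximum is taken over a set $I$ of $R$ candidates, drawn uniformly without replacement from $\{1,\dots,N-1\}$ and independently of the data. Deterministic splitting is the case $R=N-1$. A value $1\le R<N-1$ gives randomized splitting with $nsplit=R$. For $0<\delta<1/2$, put

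$$
M_{\rm left}=\max_{\substack{m\in I\\ m\le N\delta}}G_m,\qquad
M_{\rm mid}=\max_{\substack{m\in I\\ N\delta<m<N(1-\delta)}}G_m,\qquad
M_{\rm right}=\max_{\substack{m\in I\\ m\ge N(1-\delta)}}G_m, \tag{3}
$$

where an empty maximum is zero. For $\tau>0$, define

$$
\pi_N=\mathbb P\{\max(M_{\rm left},M_{\rm right})<M_{\rm mid}\},\qquad
\pi_N^*=\mathbb P\{\min(M_{\rm left},M_{\rm right})\le\tau M_{\rm mid}\}.
$$

Thus $\pi_N$ is the probability that a central split beats every edge split. The quantity $\pi_N^*$ is the probability that at least one edge fails to beat the center by the factor $\tau$.

**Definition 2** The rule has the *ECP property* if $\pi_N^*\to0$ as $N\to\infty$, for every $0<\delta<1/2$ and every $\tau>0$.

In this notation, the result we improve reads as follows.

**Theorem 1** (Breiman et al. 1984, Theorem 11.1; Ishwaran 2015, Theorems 4 and 5) *If $d=1$, $R=N-1$ and $0<\mathrm{Var}(Z)<\infty$, then the ECP property holds.*

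The original proof works with (1) for centered outcomes. That version and the version for gains are both contained in Theorem 7 below.

### 2.2 Two-sided bounds for an arbitrary distribution

Let $W=Z-Z'$, where $Z'$ is an independent copy of $Z$, and let $W_1,\dots,W_N$ be independent copies of $W$. For $t>0$ and real $m\ge1$, define

$$
V(t)=\mathbb E\min(|W|^2,t),\qquad v(m)=\sup\{u>0:V(mu)\ge u\}, \tag{4}
$$

with $\sup\emptyset=0$. We call $v(m)$ the *effective variance* of $m$ outcomes. It is always finite, and it increases to $\mathbb E|W|^2\le\infty$.

Write $L(x)=\log\log\max(x,e^e)$, and set

$$
\Gamma_N=\sup_{1\le r\le R+1}v(N/r)L(r),\qquad
\rho_N=\frac{V(N\Gamma_N)}{\Gamma_N}. \tag{5}
$$

If $\Gamma_N=0$, set $\rho_N=1$. The level $\Gamma_N$ balances the two effects of Sect. 1.1 and measures the gain available near an edge. The index $\rho_N\in(0,1]$ compares the variability of the whole node with this level. Finally, let

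$$
T_N(s)=\mathbb P\Big\{|W_1+\dots+W_N|>s\sqrt{N\Gamma_N}\Big\}.
$$

**Theorem 2** *Fix $d\ge1$, $0<\delta<1/2$ and $\tau\ge1$. There are positive constants $c$, $C$ and $N_0$, depending only on $(d,\delta,\tau)$, with the following property. For every $N\ge N_0$, every $1\le R\le N-1$ and every distribution on $\mathbb R^d$ with $\Gamma_N>0$,*

$$
c\,T_N(C)\le\pi_N\le\pi_N^*\le C\,T_N(c). \tag{6}
$$

*Furthermore,*

$$
c\exp(-C/\rho_N)\le\pi_N\le\pi_N^*\le C\rho_N. \tag{7}
$$

In the excluded case $\Gamma_N=0$, all outcomes in the node are equal with probability at least $1/4$. Since the constants in Theorem 2 are distribution free, we obtain a characterization that also covers triangular arrays.

**Theorem 3** *Fix $d$. Let the distribution of $Z$ and the number of candidates $R$ depend on $N$ in any way. The following are equivalent:*

(a) *$\rho_N\to0$.*

(b) *The ECP property holds.*

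(c) *For some $0<\delta<1/2$, $\mathbb P\{\max(M_{\rm left},M_{\rm right})>M_{\rm mid}\}\to1$.*

Condition (c) asks only that the best split avoid one central interval, however narrow. By the theorem, this already forces each edge to dominate the center by an arbitrarily large factor.

*Example 1* Let $Z$ have a Student $t_\nu$ distribution and let $R=N-1$. Solving $V(Nv)=v$ gives the following orders of magnitude.

| | $V(t)$ | $v(N)$ | $\Gamma_N$ | $\rho_N$ |
|---|---|---|---|---|
| $\nu>2$ | $1$ | $1$ | $L(N)$ | $1/L(N)$ |
| $\nu=2$ | $\log t$ | $\log N$ | $L(N)\log N$ | $1/L(N)$ |
| $\nu<2$ | $t^{1-\nu/2}$ | $N^{2/\nu-1}$ | $N^{2/\nu-1}$ | $1$ |

In the first two rows, $r=\sqrt N$ attains the order of the supremum in (5). In the last row $r=1$ does, because $r^{1-2/\nu}L(r)$ is bounded. Hence ECP holds exactly when $\nu\ge2$. For $\nu<2$, (7) gives $\liminf\pi_N>0$ for every $\delta$. □

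*Example 2* Apart from the constants, neither side of (7) can be improved. Let $R=N-1$. For standard normal outcomes, $\Gamma_N\asymp1/\rho_N\asymp L(N)$ and $T_N(s)\le2\exp(-s^2\Gamma_N/4)$. Then (6) gives $\pi_N^*\le C\exp(-c/\rho_N)$, which matches the lower bound.

Now let $Z=\varepsilon+N\beta$, where $\varepsilon$ is a random sign and $\beta$ is an independent Bernoulli variable with mean $1/(NL(N))$. For large $N$ we have $\mathbb P\{|W|\ge2\}\ge1/2$ and $V(t)\le4+2t/(NL(N))$. Therefore $2\le v(2)\le v(N)\le8$, and again $\Gamma_N\asymp1/\rho_N\asymp L(N)$. By Lévy's inequality, for large $N$,

$$
T_N(C)\ge\tfrac12\mathbb P\{\max_i|W_i|\ge N-2\}\ge c/L(N).
$$

Thus $\pi_N\ge c\rho_N$, which matches the upper bound. □

### 2.3 Which distributions have the ECP property

For a fixed distribution, the effective variance can be eliminated from the criterion.

**Theorem 4** *Let $Z$ be real with a fixed nondegenerate distribution, and put $U(t)=\mathbb E\min(Z^2,t)$. Deterministic weighted variance splitting has the ECP property if and only if*

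$$
\lim_{t\to\infty}\ \sup_{r\ge1}\ \frac{U(t/r)}{U(t)}\,L(r)=\infty. \tag{8}
$$

*If (8) holds, then $\mathbb E|Z|^q<\infty$ for all $0<q<2$.*

Theorem 1 is the case of bounded $U$. More generally, (8) holds if $U$ is slowly varying, that is, if $Z$ is in the domain of attraction of the normal law (Feller 1971, Sect. XVII.5). This case could also be obtained from the functional central limit theorem. Attraction to the normal law is not necessary, however. Taking $r=t$ shows that $U(t)=o(L(t))$ implies (8), with no regularity required of $U$. We return to this in Sect. 4.

## 3 Classification forests

Suppose $Y\in\{1,\dots,J\}$ has class probabilities $\phi_1,\dots,\phi_J$ in the node. Let $Z_i\in\mathbb R^J$ be the indicator vector of the class of the $i$th ordered case. Then

$$
\xi_{N,m}=\sum_{j=1}^J\frac{N_{j,\rm left}^2}{m}+\sum_{j=1}^J\frac{N_{j,\rm right}^2}{N-m},
$$

where the numerators are squared class counts in the daughters. Maximizing this expression is Gini splitting (Ishwaran 2015, Eq. 26).

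Ishwaran's Theorem 9 treats fixed class probabilities and deterministic splitting. Theorem 2 also covers nodes that are nearly pure. Let

$$
\gamma=1-\sum_{j=1}^J\phi_j^2,\qquad K_N=\min(R+1,N\gamma).
$$

**Theorem 5** *Fix $J\ge2$, and let $R$ and the class probabilities depend on $N$. Then $\rho_N=1/L(K_N)$, and Gini splitting has the ECP property if and only if $K_N\to\infty$. For $\tau\ge1$, $N\ge N_0$ and $K_N\ge3$,*

$$
c(\log K_N)^{-C}\le\pi_N\le\pi_N^*\le C(\log K_N)^{-c}, \tag{9}
$$

*where the constants depend only on $(J,\delta,\tau)$.*

Since $1-\max_j\phi_j\le\gamma\le2(1-\max_j\phi_j)$, the number $N\gamma$ is within a factor of two of the expected number of cases outside the most probable class. If this number stays bounded, ECP fails however large the node is.

## 4 Randomized adaptive splitting rules

We now ask how many candidates $R=R_N$ are needed. For every distribution, $\rho_N\ge1/L(R_N+1)$; see (12) in the Appendix. Hence $R_N\to\infty$ is always necessary. Under his moment assumption, Ishwaran (2015, Remark 4) noted that any rate of divergence suffices. The next result extends this observation and shows where it ceases to hold.

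**Theorem 6** *Let $d=1$ and $R_N\to\infty$, and consider fixed nondegenerate distributions.*

(i) *The ECP property holds for every distribution in the domain of attraction of the normal law.*

(ii) *Let $\ell:[0,\infty)\to[1,\infty)$ be such that $\ell(x)$ and $x/\ell(x)$ are nondecreasing, and $\ell(x^2)=O(\ell(x))$ as $x\to\infty$. The ECP property holds for every distribution with $\mathbb E[Z^2/\ell(Z^2)]<\infty$ if and only if*

$$
\ell(N)=O\big(L(R_N)\big).
$$

*Remark 1* For deterministic splitting, the finite variance in Theorem 1 can therefore be replaced by

$$
\mathbb E\big[Z^2/L(Z^2)\big]<\infty,
$$

and $L$ cannot be replaced by any function $\ell$ as in (ii) with $\limsup_N\ell(N)/L(N)=\infty$. Randomized splitting retains ECP over this whole class exactly when $R_N\ge\exp\{(\log N)^a\}$ for some $a>0$ and all large $N$.

*Remark 2* Take $R_N\to\infty$ with $L(R_N)=o(L(N))$. Part (ii) gives a distribution with $\mathbb E[Z^2/L(Z^2)]<\infty$ for which the randomized rule lacks ECP. By (i), this distribution is not attracted to the normal law. By Remark 1, the deterministic rule still has ECP for it.

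### 4.1 Outcomes that are not identically distributed

The edge estimate behind Theorem 2 requires only independence. This gives the following finite sample result.

**Theorem 7** *Let $Z_1,\dots,Z_N$ be independent real variables with common mean $\mu$. Suppose $\mathrm{Var}(Z_i)\le\sigma^2$ and $\mathbb E|Z_i-\mu|\ge\kappa\sigma>0$ for all $i$. Then for $1\le R\le N-1$, $0<\delta<1/2$ and $\tau>0$,*

$$
\pi_N^*\le C/L(R), \tag{10}
$$

*where $C$ depends only on $(\kappa,\delta,\tau)$. If $\mu=0$, the same bound holds with $\xi_{N,m}$ in place of $G_m$ in (3).*

*Remark 3* Theorem 10 of Ishwaran (2015) concerns a criterion computed from $R_N$ retained outcomes (his Eq. 28). This is deterministic splitting of a node of size $R_N$, so Theorem 7 applies to it. His assumptions of a common positive variance and a bounded $q$th moment, $q>2$, imply ours by Hölder's inequality. Theorem 7 thus removes the higher moment, allows unequal variances and supplies a rate. It also covers the rule that evaluates each random candidate using all outcomes in the node.

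## 5 Discussion

The ECP property of weighted splitting is decided by the index $\rho_N$. The index can fail to vanish because the tails are heavy, because the node is nearly pure, or because too few split-points are tried. In each case, along a subsequence of node sizes, a noisy variable is split near its center with probability bounded away from zero. The argument that end cuts conserve the sample after an uninformative split applies with probability tending to one exactly when $\rho_N\to0$.

Like Theorem 1, our results concern one variable in a node with independent cases. If $mtry$ noisy variables compete, a union bound shows that the selected split is central with probability at most $C\,mtry\,\rho_N$. We have not proved a matching lower bound for several variables, and we do not treat the dependence caused by bootstrapping or by earlier splits. The position of the split within the edge region, studied by Cattaneo et al. (2022, 2026), is a separate question that our bounds do not address.

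## Appendix: Proofs

Constants $c,C>0$ may change from line to line. We use the following known inequalities.

**(I1) Symmetrization.** Let $\zeta'$ be an independent copy of a random vector $\zeta$. For every $b$,
$$\mathbb P\{|\zeta-\zeta'|>2x\}\le2\mathbb P\{|\zeta-b|>x\}.$$
By Fubini's theorem, for each $x$ there is a $b$ with $\mathbb P\{|\zeta-b|>x\}\le\mathbb P\{|\zeta-\zeta'|>x\}$. If $\zeta$ is real with median zero, then $\mathbb P\{|\zeta|>x\}\le2\mathbb P\{|\zeta-\zeta'|>x\}$, and hence $\mathbb E\min(\zeta^2,t)\le2\mathbb E\min((\zeta-\zeta')^2,t)$.

**(I2) Lévy and contraction inequalities** (Ledoux and Talagrand 1991, Proposition 2.3 and Theorem 4.4). Let $\zeta_1,\dots,\zeta_n$ be independent and symmetric, and let $\alpha_i\in[-1,1]$ be constants. Each of $\max_k|\sum_{i\le k}\zeta_i|$, $\max_i|\zeta_i|$ and $|\sum_i\alpha_i\zeta_i|$ exceeds $x$ with probability at most $2\mathbb P\{|\sum_i\zeta_i|>x\}$.

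**(I3) Maximal inequality** (Montgomery-Smith 1993; de la Peña and Giné 1999, Theorem 1.1.5). For i.i.d. random vectors,
$$\mathbb P\Big\{\max_{k\le n}\Big|\sum_{i\le k}\zeta_i\Big|>30x\Big\}\le9\,\mathbb P\Big\{\Big|\sum_{i\le n}\zeta_i\Big|>x\Big\}.$$

**(I4) Fuk–Nagaev inequality** (Nagaev 1979, Corollary 1.8). For independent centered real variables, with absolute constants,
$$\mathbb P\Big\{\Big|\sum_i\zeta_i\Big|>x\Big\}\le\frac{C}{x^3}\sum_i\mathbb E|\zeta_i|^3+2\exp\Big(-\frac{cx^2}{\sum_i\mathbb E\zeta_i^2}\Big).$$

We also record some properties of (4) and (5). Put

$$
H_m(u)=V(mu)/u=\mathbb E\min(|W|^2/u,m).
$$

This function is nondecreasing in $m$, and continuous and nonincreasing in $u$. Its limits as $u\downarrow0$ and $u\to\infty$ are $m\mathbb P\{W\ne0\}$ and $0$. Hence $v$ is finite and nondecreasing, and for $u>0$,

$$
u\le v(m)\iff H_m(u)\ge1,\qquad\quad u\ge v(m)\implies H_m(u)\le1. \tag{11}
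$$

In particular, $V(mv(m))=v(m)$ when $v(m)>0$. Also $v(N)\le\Gamma_N\le v(N)L(R+1)$. If $\Gamma_N>0$, it follows that

$$
\frac1{L(R+1)}\le\frac{v(N)}{\Gamma_N}\le\rho_N=H_N(\Gamma_N)\le1. \tag{12}
$$

The proof of Theorem 2 rests on three lemmas. The first is a form of Kolmogorov's converse exponential inequality, proved by the usual exponential change of measure.

**Lemma 1** *Let $W_1,\dots,W_n$ be independent symmetric real variables. Let $x,h>0$ satisfy $\mathbb E\min(W_i^2/x^2,1)\ge h/n$ for all $i$. If $K\ge8$ and $4\le K^2/h\le n/36$, then*

$$
\mathbb P\{|W_1+\dots+W_n|>Kx\}\ge\tfrac12\exp(-18K^2/h).
$$

*Proof* Choose $c_i\in(0,1]$ so that $g_i=c_i\,\mathrm{sign}(W_i)\min(|W_i|/x,1)$ has variance $h/n$. Let $g=\sum_ig_i$ and

$$
\psi(\theta)=\log\mathbb Ee^{\theta g}=\sum_i\log\mathbb E\cosh(\theta g_i).
$$

Put $\theta_0=6K/h$, so that $\theta_0^2h/n\le1$. Since $\cosh y\ge1+y^2/2$, and $\log(1+y)\ge2y/3$ on $[0,1/2]$, we have $\psi(\theta_0)\ge\theta_0^2h/3$. Convexity gives $\psi'(\theta_0)\ge\theta_0h/3=2K$. As $\psi'(0)=0$, there is a $\theta\in(0,\theta_0]$ with $\psi'(\theta)=2K$.

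Under the measure $d\mathbb Q=e^{\theta g-\psi(\theta)}d\mathbb P$, the $g_i$ are independent and $g$ has mean $2K$. Because $|g_i|\le1$,

$$
g_i^2\cosh(\theta g_i)\le g_i^2+g_i\sinh(\theta g_i).
$$

Take expectations, divide by $\mathbb E\cosh(\theta g_i)\ge1$ and sum over $i$. This gives $\mathrm{Var}_{\mathbb Q}(g)\le h+2K\le K^2/2$. By Chebyshev's inequality, $\mathbb Q\{K<g<3K\}\ge1/2$. Since $\psi\ge0$ and $g$ is symmetric under $\mathbb P$,

$$
\mathbb P\{|g|>K\}=2\mathbb P\{g>K\}\ge e^{-3K\theta_0}=e^{-18K^2/h}.
$$

Given $(|W_i|)_{i\le n}$, each $xg_i$ equals $W_i$ times a constant in $[0,1]$. Apply (I2) conditionally to finish the proof. □

The second lemma shows that each edge attains a gain of order $\Gamma_N$.

**Lemma 2** *Let $Z_1,\dots,Z_N$ be independent real variables, and put $W_i=Z_i-Z_i'$ for an independent copy $(Z_i')$. Suppose $1\le r\le R+1$, $u>0$ and $\kappa>0$ satisfy*

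$$
\mathbb E\min(W_i^2/u,N/r)\ge\kappa\quad\text{for all }i.
$$

*Then, with constants depending only on $(\kappa,\delta)$,*

$$
\mathbb P\{\min(M_{\rm left},M_{\rm right})\le c\,uL(r)\}\le C\exp(-\sqrt{\log r}).
$$

*Proof* By reversing the order of the outcomes, it suffices to treat $M_{\rm left}$. By enlarging $C$, we may assume that $r$ exceeds a constant depending on $(\kappa,\delta)$. Note that $r\le N$ and $R\ge r/2$.

Let $k=\lfloor(\log r)/10\rfloor$ and consider the intervals

$$
\big(4^jN/\sqrt r,\ 2\cdot4^jN/\sqrt r\big],\qquad 0\le j\le2k.
$$

For large $r$ they lie in $[1,N\delta]$, because $16^k\le r^{0.28}$. Each contains at least $N/(2\sqrt r)$ integers, so $I$ misses it with probability at most $\exp(-R/(2\sqrt r))\le\exp(-\sqrt r/4)$.

Condition on a set $I$ that meets every interval, and select a candidate $m_j$ in the $j$th one. For $1\le j\le 2k$, let $n_j=m_j-m_{j-1}$, and let $A_j$ be the average of the $Z_i$ with $m_{j-1}<i\le m_j$. Since $m_j\ge2m_{j-1}$,

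$$
n_{j+1}\ge n_j\ge m_j/2\ge N/\sqrt r\ge\sqrt r.
$$

Put $\lambda=L(r)/72$ and $y=\sqrt{\lambda\kappa u}/12$. If $M_{\rm left}\le y^2$, then (2) gives $|B_{m_j}|\le y\sqrt{m_j}$ for every $j$. Hence

$$
\Big|A_j-\frac{S_N}N\Big|=\frac{|B_{m_j}-B_{m_{j-1}}|}{n_j}\le\frac{3y}{\sqrt{n_j}}.
$$

Consequently, all of the events

$$
F_j=\big\{|A_j-A_{j+1}|\le6y/\sqrt{n_j}\big\},\qquad j=1,3,\dots,2k-1,
$$

occur. These $k$ events involve disjoint sets of outcomes and are independent.

Conditioning on $A_{j+1}$ and using (I1),

$$
\mathbb P(F_j^c)\ge\tfrac12\mathbb P\Big\{\Big|\sum_{m_{j-1}<i\le m_j}W_i\Big|>12y\sqrt{n_j}\Big\}.
$$

Apply Lemma 1 with $n=n_j$, $x^2=uN/r$, $h=\kappa n_jr/N$ and $K=\sqrt{\lambda h}$. Then $Kx=12y\sqrt{n_j}$. The conditions of the lemma hold for large $r$, since $h\ge\kappa\sqrt r$ and $4\le\lambda\le\sqrt r/36$. Thus $\mathbb P(F_j^c)\ge\frac14(\log r)^{-1/4}$. Altogether,

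$$
\mathbb P\{M_{\rm left}\le y^2\}\le(2k+1)e^{-\sqrt r/4}+\exp\big\{-\tfrac k4(\log r)^{-1/4}\big\}\le Ce^{-\sqrt{\log r}}.\qquad\square
$$

The third lemma controls the partial sums from above at all scales at once. The centering is linear in $m$ even when the distribution is asymmetric and has no mean.

**Lemma 3** *Let $Z_1,\dots,Z_N$ be i.i.d. copies of a real variable $Z$ such that*

$$
\mathbb E\min\Big(Z^2,\frac{N}{rL(r)}\Big)\le\frac2{L(r)},\qquad1\le r\le R+1. \tag{13}
$$

*Put $\tilde Z_i=Z_i\mathbf 1_{\{Z_i^2\le N\}}$ and $\mu=\mathbb E\tilde Z_1$. For each $\epsilon>0$ there is a $K$, depending only on $\epsilon$, such that with probability at least $1-\epsilon$,*

$$
\Big|\sum_{i\le m}(\tilde Z_i-\mu)\Big|\le K\sqrt{\max\{m,N/(R+1)\}}\quad\text{for all }1\le m\le N.
$$

*Proof* For $0\le k\le k^*=\lfloor\log_2(R+1)\rfloor$, let $n_k=N/2^k\ge1$ and $L_k=L(2^k)$. Write $\tilde Z=\tilde Z_1$. By (13),

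$$
\mathbb E\tilde Z^2\le2,\qquad
\mathbb E[\tilde Z^2;\tilde Z^2\le n_k/L_k]\le2/L_k,\qquad
n_k\mathbb P\{\tilde Z^2>n_k/L_k\}\le2.
$$

Define

$$
\alpha_k=n_k^{-1/2}\,\mathbb E[|\tilde Z|^3;\tilde Z^2\le n_k],\qquad
\beta_k=n_k^{1/2}\,\mathbb E[|\tilde Z|;\tilde Z^2>n_k].
$$

Summing geometric series inside the expectations shows that $\sum_k\alpha_k$ and $\sum_k\beta_k$ are each at most $4\mathbb E\tilde Z^2\le8$.

Fix $k$. Split $\tilde Z_i$ into three parts, according as $\tilde Z_i^2$ lies in $[0,n_k/L_k]$, $(n_k/L_k,n_k]$ or $(n_k,\infty)$. For each part we bound the probability that its centered sum over $i\le n_k$ exceeds $t\sqrt{n_k}$ in absolute value, where $t\ge1$.

For the first part, (I4) gives the bound $C\alpha_k/t^3+2\exp(-ct^2L_k)$.

Denote the second parts by $\zeta_i$, and let $D$ be the number of them that are nonzero. By Hölder's inequality, $(\sum|\zeta_i|)^3\le D^2\sum|\zeta_i|^3$. For each $i$, the number $D_i$ of nonzero terms other than $\zeta_i$ is independent of $\zeta_i$ and binomial with mean at most 2. Hence $\mathbb E(1+D_i)^2\le11$, and

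$$
\mathbb E\Big|\sum_i(\zeta_i-\mathbb E\zeta_i)\Big|^3\le8\,\mathbb E\Big(\sum_i|\zeta_i|\Big)^3\le88\,n_k^{3/2}\alpha_k.
$$

The probability for the second part is therefore at most $88\alpha_k/t^3$. For the third part, Markov's inequality gives $2\beta_k/t$.

Now apply (I3) and sum over $k$:

$$
\mathbb P\Big\{\max_{k\le k^*}\ \max_{m\le n_k}\ n_k^{-1/2}\Big|\sum_{i\le m}(\tilde Z_i-\mu)\Big|>90t\Big\}
\le\frac Ct+C\sum_{k\ge0}e^{-ct^2L(2^k)}.
$$

Since $L(2^k)=\log\max(k\log2,e)$, the right side tends to zero as $t\to\infty$. Choose $t$ so that it is at most $\epsilon$. Given $m$, take the largest $k\le k^*$ with $n_k\ge m$. Then $n_k\le2\max\{m,N/(R+1)\}$, and the lemma follows with $K=90\sqrt2\,t$. □

*Proof of Theorem 2* Write $\Gamma=\Gamma_N$ and $\rho=\rho_N$. The inequality $\pi_N\le\pi_N^*$ holds because $\tau\ge1$.

*Step 1: bounds for $T_N$.* Truncate the $W_i$ at norm $x=s\sqrt{N\Gamma}$. The truncated variables are symmetric, so a union bound and Chebyshev's inequality give

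$$
T_N(s)\le N\mathbb P\{|W|>x\}+\frac N{x^2}\mathbb E[|W|^2;|W|\le x]=\frac{V(s^2N\Gamma)}{s^2\Gamma}\le\frac\rho{s^2},\qquad0<s\le1. \tag{14}
$$

Next, $\min(|w|^2,t)\le\sum_j\min(w_j^2,t)$ for $w\in\mathbb R^d$. Some coordinate of $W$ therefore satisfies the hypothesis of Lemma 1 with $n=N$, $x^2=N\Gamma$ and $h=\rho/d$. Take $K=s\ge8$. By (12), $64\le K^2/h\le ds^2L(N)$. Hence, for $N$ larger than a constant depending on $(d,s)$,

$$
T_N(s)\ge\tfrac12\exp(-18ds^2/\rho). \tag{15}
$$

By (14) and (15), (7) follows from (6).

*Step 2: the upper bound in (6).* Choose $r\in[1,R+1]$ such that $u=v(N/r)$ satisfies $uL(r)\ge\Gamma/2$. Since $H_{N/r}(u)=1$, some coordinate satisfies the hypothesis of Lemma 2 with $\kappa=1/d$. The gain is the sum of the gains of the coordinates. Thus, for some $c_1>0$,

$$
\mathbb P\{\min(M_{\rm left},M_{\rm right})\le c_1\Gamma\}\le Ce^{-\sqrt{\log r}}.
$$

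By (12), $1/\rho\le\Gamma/v(N)\le2L(r)$. So (15) gives $T_N(8)\ge\frac12e^{-CL(r)}$. The function $\sqrt{\log r}-CL(r)$ is bounded below on $[1,\infty)$. Therefore

$$
\mathbb P\{\min(M_{\rm left},M_{\rm right})\le c_1\Gamma\}\le C\,T_N(8). \tag{16}
$$

For the center, fix $x>0$ and use (I1) to choose $b$ with $\mathbb P\{|S_N-b|>x\}\le\mathbb P\{|\sum_iW_i|>x\}$. We have $|B_m|\le2\max_{k\le N}|S_k-kb/N|$. Applying (I3) to the variables $Z_i-b/N$ yields

$$
\mathbb P\{\max_m|B_m|>60x\}\le9\,\mathbb P\Big\{\Big|\sum_{i\le N}W_i\Big|>x\Big\}.
$$

By (2), $M_{\rm mid}\le2\max_m|B_m|^2/(N\delta)$. Hence

$$
\mathbb P\{\tau M_{\rm mid}>c_1\Gamma\}\le9\,T_N\Big(\tfrac1{60}\sqrt{c_1\delta/(2\tau)}\Big). \tag{17}
$$

The event defining $\pi_N^*$ is contained in the union of the events in (16) and (17). Since $T_N$ is nonincreasing, the upper bound follows.

*Step 3: the lower bound in (6).* Rescale the outcomes so that $\Gamma=1$, and shift them so that each coordinate has median zero. Neither operation changes $\pi_N$ or $T_N$. Put

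$$
\eta=(1/2-\delta)/3,\qquad a=\lfloor N(\delta+2\eta)\rfloor.
$$

Call the indices $a<i\le N-a$ the *window*. Their number is $n=N-2a\ge2\eta N$. We construct three independent events, determined respectively by the outcomes outside the window, by the candidates, and by the outcomes inside the window.

For $1\le r\le R+1$ we have $1/L(r)\ge v(N/r)$. By (11), $V(N/(rL(r)))\le1/L(r)$, and by (I1) every coordinate of $Z$ satisfies (13). In particular, each squared coordinate exceeds $N$ with probability at most $2/N$. For $N\ge4d$, the probability that no coordinate of any outcome is truncated in Lemma 3 is thus at least $(1-2d/N)^N\ge e^{-4d}$.

Apply Lemma 3 to each coordinate, in forward and in reverse order, with $\epsilon=e^{-4d}/(4d)$. We obtain a deterministic $\mu\in\mathbb R^d$ and a constant $K=K(d)$ such that the event

$$
E_1=\Big\{\max\Big(\Big|\sum_{i\le m}(Z_i-\mu)\Big|,\Big|\sum_{i>N-m}(Z_i-\mu)\Big|\Big)\le K\sqrt{\max\{m,N/(R+1)\}}\ \text{ for all }m\le a\Big\}
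$$

has probability at least $e^{-4d}/2$. It depends only on outcomes outside the window.

Let $E_2$ be the event that $I$ contains a point $m^*$ with $N(\delta+\eta)<m^*\le a$, and contains no $m$ with

$$
\min(m,N-m)<\frac{\eta N}{8(R+1)}.
$$

For $N\ge2/\eta$, the first requirement has probability at least $\eta/2$. The expected number of candidates violating the second is at most

$$
\frac{\eta N}{4(R+1)}\cdot\frac R{N-1}\le\frac\eta4.
$$

Hence $\mathbb P(E_2)\ge\eta/4$.

Let $\Delta=S_N-N\mu$, $w(t)=\sqrt{t/(1-t)}$ and $K_1=4K/\sqrt\eta$. On $E_1\cap E_2$, every candidate $m\le a$ satisfies $|S_m-m\mu|\le K\sqrt{8m/\eta}$. Since $B_m=(S_m-m\mu)-m\Delta/N$ and $m\le N/2$, (2) gives

$$
\Big|\sqrt{G_m}-w(m/N)\frac{|\Delta|}{\sqrt N}\Big|\le K_1.
$$

For candidates $m\ge N-a$, the same bound holds with $w(1-m/N)$. As $w$ is increasing,

$$
\sqrt{\max(M_{\rm left},M_{\rm right})}\le w(\delta)\frac{|\Delta|}{\sqrt N}+K_1,\qquad
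\sqrt{G_{m^*}}\ge w(\delta+\eta)\frac{|\Delta|}{\sqrt N}-K_1. \tag{18}
$$

Finally, let

$$
K_2=2K+\frac{2K_1}{w(\delta+\eta)-w(\delta)},\qquad
E_3=\Big\{\Big|\sum_{a<i\le N-a}(Z_i-\mu)\Big|>K_2\sqrt N\Big\}.
$$

On $E_1\cap E_3$ we have $|\Delta|>(K_2-2K)\sqrt N$. By (18), on $E_1\cap E_2\cap E_3$ the gain of the central candidate $m^*$ strictly exceeds $\max(M_{\rm left},M_{\rm right})$. Independence gives

$$
\pi_N\ge\frac{\eta e^{-4d}}8\,\mathbb P(E_3).
$$

It remains to compare $\mathbb P(E_3)$ with $T_N$. Divide $\{1,\dots,N\}$ into at most $q=\lceil1/(2\eta)\rceil$ blocks of size at most $n$. A union bound, followed by (I2) and (I1), gives

$$
T_N(2qK_2)\le2q\,\mathbb P\Big\{\Big|\sum_{i\le n}W_i\Big|>2K_2\sqrt N\Big\}\le4q\,\mathbb P(E_3).
$$

This proves the lower bound. □

*Proof of Theorem 3* Under (a), $\Gamma_N>0$ for large $N$. Then (7) gives (b) for $\tau\ge1$, and hence for all $\tau>0$. Clearly (b) implies (c).

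Assume (c). If $\Gamma_N=0$, then $v(N)=0$, so $N\mathbb P\{W\ne0\}\le1$. Now $\mathbb P\{W=0\}$ is the sum of the squared masses of the atoms of $Z$, so some atom has mass at least $1-1/N$. All outcomes are then equal, and all gains vanish, with probability at least $(1-1/N)^N\ge1/4$. Thus (c) forces $\Gamma_N>0$ for large $N$. It also forces $\pi_N\to0$ for the given $\delta$. The lower bound in (7) now gives (a). □

*Proof of Theorem 4* We first compare $U$ and $V$. We have $V\le4U$. If $b$ is a median of $Z$, then (I1) gives $U\le2b^2+4V$. Since $V(1)>0$, the ratio $U/V$ is bounded away from zero and infinity on $[1,\infty)$. The same holds on $(0,1]$, where concavity gives $tV(1)\le V(t)\le t$, and likewise for $U$. Therefore (8) is equivalent to

$$
\Lambda(t):=\sup_{r\ge1}\frac{V(t/r)L(r)}{V(t)}\to\infty.
$$

By Theorem 3, we must show that this is equivalent to $\rho_N\to0$ when $R+1=N$. Note that $\Gamma_N\ge v(N)$ is bounded away from zero for large $N$.

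Suppose $\Lambda(t)\to\infty$, but $\rho_N\ge\epsilon>0$ along a subsequence. Put $t=N\Gamma_N\to\infty$. Choose $r=r_N$ such that $u=V(t/r)$ satisfies $uL(r)\ge A_NV(t)$, with $A_N\to\infty$. Then $r\to\infty$, and along the subsequence $uL(r)\ge A_N\epsilon\Gamma_N$.

Let $m=t/(ru)$. We have $m\ge1$ because $V(s)\le s$. Also $H_m(u)=1$, so $v(m)\ge u$. For large $N$ in the subsequence,

$$
N\ge\frac Nm=\frac{ru}{\Gamma_N}\ge\frac{A_N\epsilon r}{L(r)}\ge\sqrt r.
$$

It follows that

$$
\Gamma_N\ge v(m)L(N/m)\ge uL(r)/2\ge A_N\epsilon\Gamma_N/2,
$$

which is a contradiction.

Conversely, suppose $\rho_N\to0$. For large $t$, let $N=\lceil t/V(t)\rceil$. This tends to infinity because $V(t)=o(t)$. By (11), $v(N)\ge V(t)$. Choose $r\in[1,N]$ such that $u=v(N/r)$ satisfies $uL(r)\ge\Gamma_N/2$. By (12), $L(r)\ge1/(2\rho_N)\to\infty$.

Put $s=Nu/r$, so that $V(s)=u$. For large $t$,

$$
s/V(s)=N/r<N-1<t/V(t).
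$$

The function $x/V(x)$ is nondecreasing, so $s<t$ and $u\le V(t)$. Hence $t/s\ge rt/(NV(t))\ge r/2$. For large $t$ we obtain

$$
\Lambda(t)\ge\frac{uL(r/2)}{V(t)}\ge\frac{\Gamma_N}{4v(N)}\ge\frac1{4\rho_N}\to\infty.
$$

For the last assertion, fix $0<\epsilon<1$ and choose $A\ge2$ with $L(r)\le Ar^\epsilon$ for all $r\ge1$. By (8), there is a $t_0$ such that each $t\ge t_0$ admits an $r\ge1$ with $U(t/r)L(r)\ge AU(t)$. This forces $r\ge2$, and it gives

$$
U(t)/t^\epsilon\le U(t/r)/(t/r)^\epsilon.
$$

Repeat until the argument falls below $t_0$. Since $U(s)\le s$, we get $U(t)\le t_0^{1-\epsilon}t^\epsilon$. Thus $\mathbb P\{Z^2>t\}\le U(t)/t=O(t^{\epsilon-1})$ for every $\epsilon$, and all moments of order less than two are finite. □

*Proof of Theorem 5* Here $|W|^2$ equals 2 with probability $\gamma$ and is zero otherwise. So $H_m(u)=\gamma\min(2/u,m)$ and $v(m)=2\gamma\mathbf 1_{\{m\gamma\ge1\}}$. If $N\gamma<1$, then $\Gamma_N=0$ and $\rho_N=1=1/L(K_N)$. Otherwise,

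$$
\Gamma_N=2\gamma L(K_N),\qquad\rho_N=\min\{1/L(K_N),N\gamma\}=1/L(K_N).
$$

Theorem 3 gives the characterization, and (7) gives the lower bound in (9).

Each coordinate of $W$ is centered, is bounded by 1 in absolute value, and has variance at most $\gamma$. For $0<s\le1$, put $x=s\sqrt{N\Gamma_N/J}$. Then $x\le N\gamma$, because $L(K_N)\le K_N\le N\gamma$. Bernstein's inequality for each coordinate gives

$$
T_N(s)\le2J\exp\Big(-\frac{x^2}{3N\gamma}\Big)=2J\exp\Big(-\frac{2s^2L(K_N)}{3J}\Big).
$$

The upper bound in (9) now follows from (6). □

*Proof of Theorem 6* (i) The function $U$ is slowly varying, and $V$ is comparable with $U$ by the proof of Theorem 4. So there is a $\kappa\in(0,1]$ such that, for each fixed $r\ge1$, $V(t/r)\ge\kappa V(t)$ for all large $t$. Since $Nv(N)\to\infty$, for fixed $r$ and large $N$,

$$
H_{N/r}(\kappa v(N))=\frac{V(\kappa Nv(N)/r)}{\kappa v(N)}\ge\frac{V(Nv(N))}{v(N)}=1.
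$$

Thus $v(N/r)\ge\kappa v(N)$. As $r$ is arbitrary and $R_N\to\infty$, we have $\Gamma_N/v(N)\to\infty$. For each fixed $A\ge1$ and large $N$, it follows that $\rho_N\le H_N(Av(N))\le1/(\kappa A)$. Hence $\rho_N\to0$.

(ii) Write $L_N=L(R_N+1)$, which is comparable with $L(R_N)$. Suppose first that $\ell(N)=O(L_N)$ and $\mathbb E[Z^2/\ell(Z^2)]<\infty$. Taking $r=\sqrt{R_N+1}\le\sqrt N$ in (5) gives $\Gamma_N\ge cL_N$ for large $N$, with $c\in(0,1]$ depending on the distribution. Hence

$$
\rho_N\le H_N(cL_N)\le\frac{4U(N^2)}{cL_N}.
$$

We have $\ell(N^2)\le CL_N$. The monotonicity assumptions on $\ell$ then give

$$
\frac{\min(Z^2,N^2)}{L_N}\le C\,\frac{\min(Z^2,N^2)}{\ell(N^2)}\le C\,\frac{Z^2}{\ell(Z^2)}.
$$

The left side tends to zero pointwise. By dominated convergence, $\rho_N\to0$.

Suppose instead that $\limsup\ell(N)/L_N=\infty$. Set $A_0=n_0=1$. Recursively choose integers $n_k\ge2n_{k-1}$ with $\ell(n_k)\ge2^kA_{k-1}L_{n_k}$, and define

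$$
p_k=\frac1{16n_k},\qquad t_k=8n_kA_{k-1}L_{n_k},\qquad A_k=A_{k-1}+p_kt_k.
$$

Let $Z$ be symmetric, where the law of $Z^2$ places mass $p_k$ at $t_k$ for each $k\ge1$ and the remaining mass at 1. Since $t_k\ge n_k$,

$$
\mathbb E\frac{Z^2}{\ell(Z^2)}\le1+\sum_{k\ge1}\frac{A_{k-1}L_{n_k}}{2\ell(n_k)}<\infty.
$$

For every $t$ we have $U(t)\le A_{k-1}+2p_kt$. By symmetry and (I1), $U/2\le V\le4U$. Therefore $H_{n_k}(u)\le4A_{k-1}/u+1/2$, which gives $v(n_k)\le8A_{k-1}$ and $\Gamma_{n_k}\le t_k/n_k$. For large $k$,

$$
\rho_{n_k}\ge H_{n_k}(t_k/n_k)\ge\frac{n_kU(t_k)}{2t_k}\ge\frac{n_kp_k}2=\frac1{32}.
$$

By Theorem 3, the ECP property fails. □

*Proof of Theorem 7* We may assume $\mu=0$ and $\sigma=1$, so that $\kappa\le1$. Then $\mathbb EW_i^2\le2$, and Jensen's inequality gives $\mathbb E|W_i|\ge\kappa$. Since $|w|\le\min(|w|,1/\kappa)+\kappa w^2/4$, we have $\mathbb E\min(|W_i|,1/\kappa)\ge\kappa/2$. Consequently,

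$$
\mathbb E\min(W_i^2,1)\ge\kappa^2\,\mathbb E\min(W_i^2,\kappa^{-2})\ge\kappa^4/4.
$$

Lemma 2, with $u=1$ and $r=R$, gives

$$
\mathbb P\{\min(M_{\rm left},M_{\rm right})\le cL(R)\}\le Ce^{-\sqrt{\log R}}\le C/L(R).
$$

For $N\delta<m<N(1-\delta)$ we have $\xi_{N,m}\le5\max_{k\le N}S_k^2/(N\delta)$. By Kolmogorov's maximal inequality, used here as in the proof of Theorem 1,

$$
\mathbb P\Big\{\tau\max_{N\delta<m<N(1-\delta)}\xi_{N,m}>cL(R)\Big\}\le\frac{5\tau}{c\delta L(R)}.
$$

Since $G_m\le\xi_{N,m}$ for every $m$, these two bounds prove both assertions. □
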